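# FALSE MAXIMA IN THE LIKELIHOOD OF DISCRETE CONTROL PROCESSES: A CRITICAL DISCOUNT FACTOR

Claude

*Autonomous unpublished manuscript*

Static discrete choice models are easy to estimate largely because their log-likelihoods are concave when utility is linear in the parameters. This is true of logit (McFadden, 1973), of probit (Pratt, 1981; Prékopa, 1973), and of nested logit with fixed nest parameters (Daganzo and Kusnic, 1993). Rust (1985, 1988) extended such models to forward-looking agents, with a general distribution for the unobserved shocks. His theorems describe the global maximizer of the likelihood, but his nested fixed point algorithm searches for it by hill climbing. The theorems apply to the output of the algorithm only if the search avoids false local maxima.

To fix ideas, take a version of the bus engine problem of Rust (1987) in which the manager can keep an engine, rebuild it, or buy a new one. The two kinds of replacement are close substitutes, so the statistician groups them in a nest with parameter $\sigma=0.7$. Suppose that everything else is as favorable as possible. The model is correct and identified, costs are linear in the unknown parameters, the discount factor $\beta$ and the transition probabilities are known, and the fleet is large and in its steady state. Do these facts guarantee that hill climbing finds the truth? We show that they do if $\beta\le0.7$, and that they do not if $\beta>0.7$.

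In general we attach to each smooth shock distribution an explicit number $\beta^*\in[0,1]$. For the three families that Rust discusses, its values are as follows.

| Shock distribution | $\beta^*$ |
|---|---|
| Logit | $1$ |
| Nested logit, any tree | the smallest nest parameter |
| Probit, any nonsingular covariance | $0$ |

Our results concern correctly specified, identified, finite state models with linear utility. The discount factor, the shock distribution and the transition probabilities are held fixed when the likelihood is maximized. If the data come from the ergodic distribution, as Rust assumes, we prove the following.

1. If $\beta>\beta^*$, there are models with $d$ parameters and $O(md)$ states whose expected log-likelihood has at least $m^d$ false local maxima, for any $m$ and $d$. They persist in large samples. For probit this happens at every positive discount factor.
2. If $\beta\le\beta^*$, and the shocks satisfy a static inequality that holds for all binary and all nested logit models, then the truth is the only stationary point. The threshold is therefore exact for all binary models and for the families in the table.
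3. Logit is the only model that is free of false maxima at every discount factor. For any other model and $\beta$ near 1, false maxima occur even with the true and fitted choice probabilities confined to an arbitrarily small, suitably placed set.

Ergodic sampling is also essential. If the state distribution may grow by a factor $\gamma$ in one period, then 1 and 2 hold with $\beta\gamma$ in place of $\beta$, and even logit fails once $\beta\gamma>1$.

The closest earlier work treats logit shocks, under the name of maximum entropy inverse reinforcement learning (Ziebart, 2010). Zeng, Hong and Garcia (2022) show that the expected discounted log-likelihood is a linear function minus a value function, and hence concave. Schlaginhaufen and Kamgarpour (2026) prove a finite horizon version, and give a one-trajectory sample whose likelihood is not quasiconcave. The logit case of result 2 follows from the former identity, and we do not claim it as new. That identity depends on the form of the logit probabilities, and we know of no earlier threshold or converse for other shocks. Our examples are features of the population likelihood, so more data do not remove them. Other known concavity results concern different objects, such as the pseudo-likelihood with fixed choice probabilities (Aguirregabiria and Mira, 2002) or the agent's value as a function of the policy (Feng, Khmelnitskaya and Nekipelov, 2020).

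Section 2 defines and computes $\beta^*$. Section 3 proves unimodality below it, and Section 4 constructs false maxima above it. Section 5 draws the consequences for the algorithm in large samples.

## 2. The Critical Discount Factor

The agent chooses among $N\ge2$ alternatives in each state $x$ of a finite set $X$. Subscripts on $G$ denote partial derivatives, and $e_i$ is the $i$th unit vector.

**(A1)** The shock vectors $\epsilon_t\in R^N$ are i.i.d. and independent of the current and past states. They have a density $q$ with finite mean. The social surplus function $G(v)=E\max_i(v_i+\epsilon_i)$ is $C^3$, and $G_{ij}<0$ for $i\ne j$.

All the families in the table satisfy (A1). The static choice probabilities are $P(v)=\nabla G(v)$ (McFadden, 1981). Adding a constant to every $v_i$ adds that constant to $G$, so the rows of $\nabla^2G$ sum to zero. It follows that $\nabla^2G$ is positive semidefinite and that its null space is the constant vectors. We use the following elementary facts.

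- Each $P_i$ is positive, increasing in $v_i$, and decreasing in the other coordinates. It tends to zero if $v_i-v_j\to-\infty$ for some $j$.
- $P$ is an open map into the probability simplex, and $P(v)=P(v')$ only if $v-v'$ is constant.
- $G(v)-\max_iv_i$ is bounded.
- The divergence $B(v,v')=G(v)-G(v')-P(v')\cdot(v-v')$ is nonnegative, and vanishes only if $v-v'$ is constant.

**(A2)** Utility is $u_\theta(x,i)=u_0(x,i)+z(x,i)\cdot\theta$, with $\theta\in R^d$. The true parameter is normalized to $\theta=0$. The discount factor $\beta\in(0,1)$, the density $q$ and the transition probabilities $p(y|x,i)$ do not depend on $\theta$.

The choice values $v_\theta(x)\in R^N$ solve Bellman's equation

$$v_\theta(x,i)=u_\theta(x,i)+\beta\sum_yp(y|x,i)V_\theta(y),\qquad V_\theta(x)=G(v_\theta(x)),\tag{1}$$

and the conditional choice probabilities are $P(i|x,\theta)=P_i(v_\theta(x))$. The solution is unique by contraction. By the implicit function theorem it is $C^3$ jointly in $\theta$, $u_0$, $z$ and $p$.

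Let $\mu(x)>0$ be the distribution of the observed state, averaged over the periods of the panel. A *process* consists of $(X,p,u_0,z,\mu)$. It has *growth at most* $\gamma\ge1$ if

$$\sum_{x,i}\mu(x)P(i|x,0)\,p(y|x,i)\le\gamma\,\mu(y)\qquad\text{for all }y.\tag{2}$$

Summing over $y$ shows that (2) holds with $\gamma=1$ exactly when $\mu$ is invariant. We call this the *ergodic case*. Up to a constant, the expected log-likelihood per observation is $-K(\theta)$, where

$$K(\theta)=\sum_x\mu(x)\sum_iP(i|x,0)\log\frac{P(i|x,0)}{P(i|x,\theta)}.\tag{3}$$

The process is *identified* if $K(\theta)>0$ for $\theta\neq0$ and the information matrix $\nabla^2K(0)$ is nonsingular. It is *unimodal* if $\theta\cdot\nabla K(\theta)>0$ for all $\theta\ne0$. A *trap* is a bounded open set $O$, with $0\notin\bar O$, such that $\min_{\bar O}K<\min_{\partial O}K$. Every trap contains a false local maximum of the likelihood, and a trap remains one under small uniform perturbations of $K$.

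Define the substitution coefficients and their infimum by

$$a_{ij}(v)=\frac{-G_{ij}(v)}{P_i(v)P_j(v)}\quad(i\ne j),\qquad\lambda=\inf_{v,\;i\ne j}a_{ij}(v).$$

The *critical discount factor* $\beta^*$ is defined by

$$\frac1{\beta^*}=\sup_{v,i}\Big\{P_i+\frac{G_{ii}}{\lambda P_i}\Big\}=1+\sup_{v,i}\sum_{j\ne i}\Big(\frac{a_{ij}}\lambda-1\Big)P_j.\tag{4}$$

We set $\beta^*=0$ if $\lambda=0$ or if the supremum is infinite. The two expressions agree because $G_{ii}=P_i\sum_{j\ne i}a_{ij}P_j$.

For two vectors $v^*$ and $v$, write $P^*=P(v^*)$ and $P=P(v)$. Let $g(v^*,v)$ be the gradient in $v$ of $-\sum_jP_j^*\log P_j(v)$. Then

$$g_i(v^*,v)=\sum_{j\ne i}a_{ij}(v)\,(P_iP_j^*-P_i^*P_j),\qquad\sum_ig_i=0.\tag{5}$$

The next assumption involves only the static model. Our counterexamples do not use it.

**(A3)** For all $v^*$ and $v$, we have $g(v^*,v)\cdot(v-v^*)\ge\lambda\,(P-P^*)\cdot(v-v^*)$.

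A *nested logit* model is given by a rooted tree whose leaves are the alternatives. Each internal node $n$ has at least two children and a parameter $\sigma_n>0$. The root has $\sigma_n=1$, and no parameter exceeds that of its parent. Put $I_j=v_j$ at the leaves and $I_n=\sigma_n\log\sum_c\exp(I_c/\sigma_n)$ at internal nodes, summing over the children $c$ of $n$. Then $G$ equals $I_{\rm root}$ plus a constant.

**Theorem 1** Assume (A1).

A. We have $\beta^*\le1$. Equality holds if and only if the model is logit, that is, $P_i(v)\propto\exp(\lambda v_i+c_i)$ for some constants $\lambda>0$ and $c_i$.

B. If $N=2$, then (A3) holds. In this case $a_{12}=F'/[F(1-F)]$, where $F(s)=P_1(s,0)$.

C. For nested logit, (A3) holds and $\beta^*=\min_n\sigma_n$.

D. If $\beta^*>0$, then each tail probability $\tau_i(t)=\Pr\{\epsilon_i-\max_{j\ne i}\epsilon_j>t\}$, $t\ge0$, lies between two positive, exponentially decaying functions. In particular, $\beta^*=0$ for probit.

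**Proof** By (4), $\beta^*\le1$, with equality exactly when $a_{ij}\equiv\lambda$ for all $i\neq j$. This says that $\partial_j\log P_i=\lambda(\delta_{ij}-P_j)$, or $\log P_i=\lambda(v_i-G)+c_i$. This proves A.

If $N=2$, then (5) gives $g=a_{12}(v)(P-P^*)$. Convexity of $G$ gives $(P-P^*)\cdot(v-v^*)\ge0$. Since $a_{12}\ge\lambda$, B follows.

For C, let $\sigma(j)$ be the parameter of the parent of leaf $j$. For a non-root internal node $n$, put $\kappa_n=1/\sigma_n-1/\sigma_{{\rm parent}(n)}\ge0$. Multiplying the conditional probabilities along the path to $j$ gives

$$\log P_j=\frac{v_j}{\sigma(j)}-G-\sum_{n\ni j}\kappa_nI_n+\text{const},\tag{6}$$

where the sum is over non-root nests containing $j$. Let $P(i|n)=\partial I_n/\partial v_i$. Differentiating (6) yields

$$a_{ij}=1+\sum_{n\ni i,j}\kappa_n\frac{P(i|n)}{P_i},\qquad P_i+\frac{G_{ii}}{P_i}=\frac1{\sigma(i)}-\sum_{n\ni i}\kappa_nP(i|n).$$

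Taking $i$ and $j$ in different branches of the root shows that $\lambda=1$. The second expression has supremum $1/\sigma(i)$, approached as $v_i\to-\infty$. Hence $\beta^*=\min_i\sigma(i)=\min_n\sigma_n$.

Each $I_n$ is convex, so by (6) the function $-\sum_jP_j^*\log P_j(v)-G(v)+P^*\cdot v$ is convex in $v$. Its gradient is $g-(P-P^*)$, which vanishes at $v^*$. Monotonicity of this gradient is (A3).

For D, if $\beta^*>0$ then $\lambda(1-P_i)\le\partial_i\log P_i\le\lambda/\beta^*$. Since $\tau_i(t)=P_i(-te_i)$, integration gives

$$\tau_i(0)e^{-\lambda t/\beta^*}\le\tau_i(t)\le\tau_i(0)e^{-\lambda(1-\tau_i(0))t}.$$

Gaussian tails violate the lower bound. Q.E.D.

## 3. Unimodality of the Likelihood Below the Critical Value

Both the positive result and the counterexamples come from one formula for the slope of $K$. Fix $\theta$ and suppress the state $x$, writing

$$v=v_\theta(x),\qquad v^*=v_0(x),\qquad h=v-v^*,\qquad p_iD=\sum_yp(y|x,i)D(y).$$

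**Lemma 1** Under (A1) and (A2),

$$\theta\cdot\nabla K(\theta)=\sum_x\mu(x)\Big\{g\cdot h+\beta\sum_ig_i\,p_iD\Big\},\tag{7}$$

where $D\ge0$ is the unique solution of

$$D(x)=B(v^*,v)+\beta\sum_iP_i\,p_iD.\tag{8}$$

**Proof** Let a dot denote $\theta\cdot\nabla_\theta$, and define $D=\dot V_\theta-(V_\theta-V_0)$. Equation (1) gives

$$\dot v_i=z(x,i)\cdot\theta+\beta p_i\dot V_\theta,\qquad h_i=z(x,i)\cdot\theta+\beta p_i(V_\theta-V_0).$$

Thus $\dot v_i=h_i+\beta p_iD$, and the chain rule gives (7). Since $\dot V_\theta(x)=P\cdot\dot v$, we also have

$$D(x)=P\cdot h-G(v)+G(v^*)+\beta\sum_iP_i\,p_iD,$$

which is (8). Equation (8) is a monotone contraction and $B\ge0$, so its solution is unique and nonnegative. Q.E.D.

The first term in (7) is the slope of a static likelihood. The second arises because $V_\theta$ is convex in $\theta$. Moving away from the truth creates option value in later states, and this may improve the fit in earlier ones. The next theorem shows that below $\beta^*$ the improvement never covers its cost.

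**Theorem 2** Assume (A1), (A2) and (A3). If the process has growth at most $\gamma$ and $\beta\gamma\le\beta^*$, then

$$\theta\cdot\nabla K(\theta)\ge\lambda\sum_x\mu(x)\,B(v_\theta(x),v_0(x))\qquad\text{for all }\theta.\tag{9}$$

In particular, every such process that is identified is unimodal.

**Proof** Since $\beta^*>0$, we have $\lambda>0$. Using $a_{ij}\ge\lambda$ in the positive terms of (5), and then using (4), we obtain

$$\beta g_i\ \ge\ \beta\lambda P_i-\beta P_i^*\Big(\lambda P_i+\frac{G_{ii}}{P_i}\Big)\ \ge\ \beta\lambda P_i-\frac\lambda\gamma P_i^*.$$

Multiply by $p_iD\ge0$, sum over $i$, and apply (8):

$$\beta\sum_ig_i\,p_iD\ \ge\ \lambda\Big[D(x)-B(v^*,v)-\frac1\gamma\sum_iP_i^*\,p_iD\Big].$$

By (2) and $D\ge0$, the $\mu$-average of $D(x)-\gamma^{-1}\sum_iP_i^*p_iD$ is nonnegative. Hence (7) gives

$$\theta\cdot\nabla K(\theta)\ge\sum_x\mu(x)\{g\cdot h-\lambda B(v^*,v)\}.$$

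By (A3), $g\cdot h\ge\lambda(P-P^*)\cdot h=\lambda[B(v^*,v)+B(v,v^*)]$. This proves (9). The right side of (9) is positive whenever $K(\theta)>0$. Q.E.D.

Some static condition such as (A3) is needed when $N\ge3$. Let $\epsilon$ be a vector of three independent extreme value variables plus $S\xi$. Here $\xi$ equals $10e_1$, $10e_2$, $10e_3$ or $(-3,-1,0)$, with probabilities $\frac12,\frac18,\frac18,\frac14$. The coefficients $a_{ij}$ of a finite logit mixture lie between positive constants, so $\beta^*>0$.

Now take a single state, so that $\beta$ is irrelevant, and let $u_\theta=S\theta(2,1,0)$. As $S\to\infty$, the choice probabilities at $\theta=0,\frac32,3$ tend to $(\frac12,\frac18,\frac38)$, $(\frac12,\frac38,\frac18)$ and $(\frac34,\frac18,\frac18)$. Hence $K(\frac32)\to0.27\ldots$ and $K(3)\to0.20\ldots$. For each fixed $S$, $K(\theta)\to\infty$ as $\theta\to\infty$, so there is a trap when $S$ is large.

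## 4. Construction of False Maxima Above the Critical Value

We assemble the examples from simpler pieces. An *open model* is defined like a process, with two differences. The probabilities $p(\cdot|x,i)$ may sum to less than one, and the missing mass *exits* with continuation value zero. Also, $\mu$ is replaced by arbitrary positive weights $w$, which must still satisfy (2).

Formulas (1), (3), (7) and (8) apply to open models without change. Taking a disjoint union of open models adds their functions $K$. We may also multiply the weights of a model by a positive constant, or rescale its parameter.

When $d=1$, the choice values at $\theta=0$ and $\theta=1$ can be prescribed freely. Given $p$ and any vectors $v^*(x)$ and $v(x)$, put

$$u_\theta(x,i)=(1-\theta)\big[v^*(x,i)-\beta p_iG(v^*)\big]+\theta\big[v(x,i)-\beta p_iG(v)\big],\tag{10}$$

where $G(v)$ stands for the function $y\mapsto G(v(y))$. By uniqueness in (1), $v_0=v^*$ and $v_1=v$. We then say that $x$ has *type* $(v^*(x),v(x))$.

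Call $x$ an *anchor* for $\theta_k$ if all alternatives at $x$ have the same transition probabilities, and $u_\theta(x)=u_0(x)+\theta_k\zeta$ for a nonconstant vector $\zeta$. The choice probabilities at an anchor are $P(u_0(x)+\theta_k\zeta)$. They determine $\theta_k$ and carry positive information about it. Therefore a process with an anchor for every coordinate is identified.

**Lemma 2** Assume (A1). Consider an open model with discount factor $\beta'<\beta$, growth at most $\gamma$, and function $K$. For all small $\rho>0$ there is a process with discount factor $\beta$, growth at most $\gamma$, one extra state, and strictly positive transition probabilities, such that:

A. Its function $K_\rho$ satisfies $K_\rho/\rho\to K$ in $C^2$ on compact sets as $\rho\to0$.

B. Its choice probabilities converge, uniformly on compact sets, to those of the open model. At the extra state they equal $P(f)$, for any prescribed $f\in R^N$.

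C. Anchors remain anchors.

**Proof** Subtract a constant from $f$ so that $G(f)=0$. Add a state $o$ that receives all exits. Put $\mu(x)=\rho w(x)$ on the old states and $\mu(o)=1-\rho\sum_xw(x)$.

Let $\Delta(y)\ge0$ be the slack in (2) for the open model. From $o$, let every alternative lead to the old state $y$ with probability $\rho\Delta(y)/\mu(o)$, and to $o$ otherwise. Define

$$u_\theta(o,i)=f_i-\beta'\sum_{y\ne o}p(y|o,i)V_0(y),$$

where $V_0$ is the value function of the open model at $\theta=0$.

For the moment keep the discount factor $\beta'$. At $\theta=0$, the old values together with $V_0(o)=0$ solve (1). The true choice probabilities are therefore unchanged, and (2) holds with equality at every old state. The flow into $o$ is $1-\gamma(1-\mu(o))\le\gamma\mu(o)$, so (2) holds there too.

The choice probabilities at $o$ equal $P(f)$ for all $\theta$, so $o$ contributes nothing to (3). At $\rho=0$ the state $o$ is absorbing with value zero, and we recover the open model. Smoothness of the solution of (1) in $(\theta,\rho)$ now gives A and B.

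Finally, raise the discount factor to $\beta$ and replace $p(y|x,i)$ by

$$\frac{\beta'}\beta\,p(y|x,i)+\Big(1-\frac{\beta'}\beta\Big)\mu(y).$$

Substitution in (1) shows that this adds the same number, $(\beta-\beta')\sum_y\mu(y)V_\theta(y)/(1-\beta)$, to every choice value. No choice probability changes, (2) still holds, and all transition probabilities are now positive. Both steps preserve anchors. Q.E.D.

The main step is a model whose loss is bounded on $[0,1]$ but falls arbitrarily fast at $\theta=1$. It has a final state $x_0$ whose value begins to rise steeply near $\theta=1$, and a chain of states leading to $x_0$. The rise makes it more attractive to continue along the chain, which is what the agent almost always does at the true parameter.

**Lemma 3** Assume (A1) and $\beta\gamma>\beta^*$. There are constants $n$ and $C$ with the following property. For every $H>0$ there is an open model with $d=1$, growth at most $\gamma$, and $n+1$ states including an anchor, such that

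$$K\le C\ \text{ on }[0,1],\qquad K'(1)<-H,\qquad K(\theta)\to\infty\ \text{ as }\theta\to\infty.$$

**Proof** *Choice of constants.* By (4) there are $b\in R^N$ and $i$ such that, with $\pi=P_i(b)$,

$$\beta\gamma\,G_{ii}(b)/\pi>\lambda(1-\beta\gamma\pi).$$

If $\lambda=0$, any $b$ and $i$ will do. For large enough $n$ it follows that

$$\Gamma_0:=\beta\gamma\,\frac{G_{ii}(b)}\pi\sum_{r=0}^{n-1}(\beta\gamma\pi)^r>\lambda.$$

Since $\lambda$ is an infimum, we may choose $s\in R^N$ and $j\ne k$ with $a_{kj}(s)<\Gamma_0$.

Let $b^*\in R^N$ and $\pi^*=P_i(b^*)$. As $\pi^*\to1$, (5) shows that $g_i(b^*,b)\to-G_{ii}(b)/\pi$. We can thus fix $b^*$ so that

$$\Gamma:=-\beta\,g_i(b^*,b)\sum_{r=1}^n\Big(\frac\gamma{\pi^*}\Big)^r(\beta\pi)^{r-1}>a_{kj}(s).$$

Put $s^*=s+Re_j-te_k$, with $R>0$ and $t\ge0$. We have $P_j(s^*)\ge P_j(s+Re_j)$, and the right side tends to 1 as $R\to\infty$. By (5), $g_k(s^*,s)\to a_{kj}(s)P_k(s)$ uniformly in $t$. Fix $R$ and $\eta>0$ such that

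$$g_k(s^*,s)\le(\Gamma-\eta)P_k(s)\qquad\text{for all }t\ge0.\tag{11}$$

Only $t$ remains free. All $O(1)$ terms below are uniform in $t$.

*The model.* State $x_0$ has type $(s^*,s)$, and all its alternatives exit, so it is an anchor. For $1\le r\le n$, state $x_r$ has type $(b^*,b)$. At $x_r$, alternative $i$ leads to $x_{r-1}$ and the others exit. The weights $w(x_r)=(\gamma/\pi^*)^r$, $0\le r\le n$, satisfy (2).

*The slope at 1.* The largest coordinate of $s^*$ is bounded in $t$, and hence so is $G(s^*)$. By (8),

$$D(x_0)=B(s^*,s)=tP_k(s)+O(1),\qquad D(x_r)=(\beta\pi)^r\,tP_k(s)+O(1).$$

The vector $g(s^*,s)$ is bounded, by (5). Substituting in (7) and using (11), we find

$$K'(1)=t\,g_k(s^*,s)-\Gamma\,tP_k(s)+O(1)\le-\eta P_k(s)\,t+O(1).$$

This is below $-H$ when $t$ is large.

*The bound on $[0,1]$.* We have $v_\theta(x_0)=s+(1-\theta)(Re_j-te_k)$, so $V_\theta(x_0)=O(1)$ on $[0,1]$. By (10) the utilities at $x_1,\ldots,x_n$ are also $O(1)$. Their choice values, and their contributions to $K$, are therefore $O(1)$.

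At $x_0$, monotonicity of $P$ gives $P(k|x_0,\theta)\ge P(k|x_0,0)$. For $l\ne k$ it gives $P(l|x_0,\theta)\ge P_l(s+(1-\theta)Re_j)$, which is bounded away from zero on $[0,1]$. The contribution of $x_0$ is thus bounded as well.

Finally, $P(j|x_0,\theta)\to0$ as $\theta\to\infty$, so $K(\theta)\to\infty$. Q.E.D.

We can now state the main result.

**Theorem 3** Assume (A1), and let $\beta\in(0,1)$ and $\gamma\ge1$ satisfy $\beta\gamma>\beta^*$. There is a constant $C'$, depending only on $q$, $\beta$ and $\gamma$, with the following property. For all $m,d\ge1$ there is an identified process satisfying (A2) that has

- $d$ parameters and at most $C'md$ states,
- growth at most $\gamma$ and strictly positive transition probabilities,
- at least $m^d$ disjoint traps.

If $d=1$ and $\delta>0$, the process can be chosen so that the expected likelihood decreases somewhere along every continuous path from a point $\theta\ge\delta$ to the truth.

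**Proof** Choose $\beta'<\beta$ with $\beta'\gamma>\beta^*$, and work with open models having discount factor $\beta'$. We construct scalar models with functions $K_l$, and points $0<\alpha_1<\nu_1<\alpha_2<\nu_2<\cdots$, such that

$$K_l(\nu_r)<\min\{K_l(\alpha_r),K_l(\alpha_{r+1})\}\qquad\text{for }1\le r\le l.\tag{12}$$

Start with the empty model $K_0=0$ and $\alpha_1=1$. Given $K_l$, put

$$K_{l+1}(\theta)=K_l(\theta)+c\,K(\theta/\alpha_{l+1}),$$

with $K$ from Lemma 3. The added term lies between $0$ and $cC$ on $[0,\alpha_{l+1}]$, whatever the value of $H$. First choose $c>0$ so small that the inequalities (12) are preserved. Then choose $H$ so large that $K_{l+1}'(\alpha_{l+1})<0$.

A point $\nu_{l+1}$ slightly to the right of $\alpha_{l+1}$ now has a smaller value of $K_{l+1}$ than $\alpha_{l+1}$ does. Since $K_{l+1}\to\infty$, a sufficiently large $\alpha_{l+2}$ completes the induction.

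Take the disjoint union of $d$ copies of the $m$th model, with the $k$th copy depending only on $\theta_k$. Its loss is $\sum_kK_m(\theta_k)$. By (12), each of the $m^d$ boxes $\prod_k(\alpha_{r_k},\alpha_{r_k+1})$, $1\le r_k\le m$, is a trap. Lemma 2, with $\rho$ small, gives a process with the same traps and $md(n+1)+1$ states. It is identified because every coordinate has an anchor.

If $d=1$, the inequality $K_\rho(\nu_1)<K_\rho(\alpha_1)$ also holds for small $\rho$. A path from $\theta\ge\nu_1$ to $0$ visits $\nu_1$ and later $\alpha_1$, so the likelihood must fall along it. Rescaling $z$ makes $\nu_1\le\delta$. Q.E.D.

Theorems 1, 2 and 3 together give the following.

**Corollary 1** Assume (A1) and (A2).

A. Suppose that $N=2$, or that the shocks are logit, nested logit or probit. Then all identified processes with growth at most $\gamma$ are unimodal if and only if $\beta\gamma\le\beta^*$.

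B. For any $N$ and $q$, all identified ergodic processes are unimodal at every $\beta<1$ if and only if the model is logit.

The examples of Theorem 3 use true choice probabilities close to zero and one. For patient agents this is unnecessary: a departure from logit in any region, however small, is enough.

**Theorem 4** Assume (A1). Let $U\subset R^N$ be an open set on which the functions $a_{ij}$ are not all equal to a single constant. There is $\beta_0<1$ such that, for every $\beta\in(\beta_0,1)$, some identified ergodic process satisfying (A2), with $d=1$ and strictly positive transition probabilities, has the following properties.

A. Its expected log-likelihood has a nondegenerate local maximum at a point $\tilde\theta\ne0$.

B. In every state, both $P(\cdot|x,0)$ and $P(\cdot|x,\tilde\theta)$ belong to $P(U)$.

**Proof** *Step 1: two kinds of link.* A *link* is a type $(v^*,v)\in U\times U$ together with an alternative $i$ for which $\pi=P_i(v)$ differs from $\pi^*=P_i(v^*)$. Put $\omega=g_i(v^*,v)/(\pi-\pi^*)$. We claim that there are links $+$ and $-$ such that

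$$\pi_+>\pi_+^*,\qquad\pi_-<\pi_-^*,\qquad\omega_+<\omega_-.\tag{13}$$

Suppose first that $a_{ij}(v)\ne a_{il}(v)$ for some $v\in U$ and distinct $i,j,l$. Because $P$ is an open map, for small $\delta$ we can choose $v^*\in U$ with

$$P^*=P+\delta(e_j-e_l)\mp\delta^2(e_i-e_l).$$

Then $\pi-\pi^*=\pm\delta^2$, and (5) gives $g_i=\delta P_i(a_{ij}-a_{il})+O(\delta^2)$. Choose the sign of $\delta$ so that $g_i<0$. This gives $\omega_+<0<\omega_-$.

Otherwise, by symmetry of $a_{ij}$, all the coefficients equal a common function $a(v)$ on $U$, and $a$ is not constant. By (5), every link then has $\omega=a(v)$. Choose two points with different values of $a$, and choose each $v^*$ to give the required sign of $\pi-\pi^*$. This proves (13).

Also fix $f^*,f\in U$, with $f-f^*$ nonconstant, such that $c_0=g(f^*,f)\cdot(f-f^*)>0$. Any sufficiently short step from $f^*$ in a nonconstant direction will do, because the information in that direction is positive. Let $B_0=B(f^*,f)>0$.

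*Step 2: a model with negative slope.* State $x_0$ has type $(f^*,f)$ and weight $1/\eta$. Each of its alternatives returns to $x_0$ with probability $1-\eta$ and exits otherwise, so $x_0$ is an anchor.

States $x_1,\ldots,x_{n'}$ are copies of link $+$, and $x_{n'+1},\ldots,x_n$ are copies of link $-$. At $x_r$ the alternative of the link leads to $x_{r-1}$, and the others exit. Let $\pi_r,\pi_r^*,\omega_r$ refer to the link at $x_r$, and put

$$w(x_r)=\prod_{l=1}^r\frac1{\pi_l^*},\qquad M_r=\prod_{l=1}^r\frac{\pi_l}{\pi_l^*},\qquad M_0=1.$$

These weights satisfy (2) with $\gamma=1$. Let $K_{\rm I}$ be the loss of this model.

Here (1) is solved by $V_\theta(x_0)=G(u_\theta(x_0))/[1-\beta(1-\eta)]$ followed by a finite recursion. So the model is defined at $\beta=1$, and $K_{\rm I}'(1)$ and $K_{\rm I}''(1)$ are continuous in $\beta\in(0,1]$.

At $\beta=1$, (8) gives $D(x_0)=B_0/\eta$ and $D(x_r)=\pi_rD(x_{r-1})+O(1)$ as $\eta\to0$. Since $\sum_ig_i=0$, state $x_0$ contributes exactly $c_0/\eta$ to (7). State $x_r$ contributes $\omega_r(M_r-M_{r-1})B_0/\eta+O(1)$. The sums telescope:

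$$\eta K_{\rm I}'(1)=c_0+B_0\big[\omega_+(M_{n'}-1)+\omega_-(M_n-M_{n'})\big]+O(\eta).$$

By (13) we can make $M_{n'}$ as large as we wish, and then choose $n$ so that $M_n\le1$. Since $\omega_+<\omega_-$, the leading term is negative when $M_{n'}$ is large. Fix such $n'$ and $n$, and then fix $\eta$ so small that $K_{\rm I}'(1)<0$ at $\beta=1$.

*Step 3: a model with large curvature.* Let $\beta<1$. State $y_0$ has type $(f^*,f)$ and weight 1. Each of its alternatives returns to $y_0$ with probability $\beta$ and exits otherwise. State $y_1$ has type $(f,f)$ and weight $(1-\beta)/P_1(f)$. At $y_1$, alternative 1 leads to $y_0$ and the others exit. Again (2) holds with $\gamma=1$. Let $K_{\rm II}$ be the loss.

The contribution of $y_0$ to $K_{\rm II}$ does not depend on $\beta$, and has slope $c_0$ at $\theta=1$. The contribution of $y_1$ has value and slope zero at $\theta=1$. By the proof of Lemma 1, the derivative of $v_\theta(y_1)$ there is $\beta D(y_0)e_1$, with $D(y_0)=B_0/(1-\beta^2)$. The second derivative of the contribution of $y_1$ is therefore

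$$\frac{1-\beta}{P_1(f)}\Big(\frac{\beta B_0}{1-\beta^2}\Big)^2\sum_j\frac{G_{1j}(f)^2}{P_j(f)}.$$

Thus $K_{\rm II}'(1)=c_0$, while $K_{\rm II}''(1)\to\infty$ as $\beta\to1$.

*Step 4: combination.* Let $\tau=-K_{\rm I}'(1)/c_0$, which has a positive limit as $\beta\to1$. The union with loss $K=K_{\rm I}+\tau K_{\rm II}$ has $K'(1)=0$ and $K''(1)>0$ at all discount factors in some interval $(\beta_0,1)$.

Given $\beta$ in this interval, build the union for some $\beta'\in(\beta_0,\beta)$ and apply Lemma 2. Convergence in $C^2$ gives nondegenerate local minima of $K_\rho$ that converge to 1. Since $P(U)$ is open in the simplex, B holds for small $\rho$. Q.E.D.

For probit, and for nested logit with some $\sigma_n<1$, the function $G$ is real analytic and not logit. Every nonempty open set $U$ therefore qualifies. For example, a correctly specified binary probit model can have a false maximum even though all true choice probabilities, and all fitted ones at that maximum, lie between $0.49$ and $0.51$.

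## 5. Large Sample Behavior of the Nested Fixed Point Algorithm

Suppose that we observe $L$ independent and identically distributed individuals for $T$ periods each. Every $\mu$ arises with $T=1$, and an invariant $\mu$ arises for every $T$ when the initial state is drawn from it. Let

$$\ell_L(\theta)=\frac1{LT}\sum_{l=1}^L\sum_{t=1}^T\log P(i_{tl}|x_{tl},\theta)$$

be Rust's partial log-likelihood of the choices. It may be computed with the true $p$ or with any strongly consistent first stage estimate. When $p$ is known, maximizing $\ell_L$ is the same as maximizing the full likelihood conditional on the initial states.

**Theorem 5** Assume (A1) and (A2), and let the process be identified. Let $\Theta$ be compact and convex, with $0$ in its interior. With probability one, the following hold for all sufficiently large $L$.

A. Under the hypotheses of Theorem 2, the maximum likelihood estimate is the only stationary point of $\ell_L$ in $\Theta$ and its only local maximizer over $\Theta$.

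B. Each member of any fixed finite family of traps with closures in $\Theta$ contains a local maximizer of $\ell_L$.

**Proof** The sample frequency of each pair $(x,i)$ converges almost surely to $\mu(x)P(i|x,0)$. The functions $\log P(i|x,\theta)$ and their first two $\theta$-derivatives are jointly continuous in $(\theta,p)$. Hence $-\ell_L$ converges in $C^2(\Theta)$ to $K$ plus a constant. This proves B.

For A, choose a closed ball about $0$, interior to $\Theta$, on which $\nabla^2K$ is positive definite. Outside the interior of this ball, (9) and compactness bound $\theta\cdot\nabla K$ away from zero on $\Theta$. Both properties pass to $-\ell_L$ for large $L$.

At any point outside the open ball, a small step toward $0$ is feasible and increases $\ell_L$ to first order. So all stationary points and local maximizers lie in the ball. There $\ell_L$ is strictly concave, and its maximizer is the only such point. Q.E.D.

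Under the hypotheses of Theorem 2, then, Rust's consistency and normality theorems apply to whichever local maximum the algorithm finds. Above $\beta^*$ no such extension is possible, even with ergodic data and a single unknown parameter.

The failure belongs to hill climbing on the likelihood, and a good starting value avoids it. In the ergodic case, for any $q$ satisfying (A1), equation (1) gives

$$\sum_x\mu(x)B(v_\theta(x),v_0(x))=\sum_{x,i}\mu(x)P(i|x,0)\big[(1-\beta)V_\theta(x)-u_\theta(x,i)\big]+\text{const}.$$

The left side is uniquely minimized at the truth when the process is identified. The sample analog of the right side is convex, because $V_\theta$ is a supremum of affine functions of $\theta$. Its minimizer over $\Theta$ is thus a consistent starting value. This is the criterion of Ziebart (2010) and Zeng, Hong and Garcia (2022), written for general shocks. The estimator of Hotz and Miller (1993) can serve the same purpose.

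Our examples are worst cases over utilities and transition probabilities. They do not show that any particular empirical model has false maxima, and we give no lower bound on the depth of the traps. For multinomial shocks with $\beta^*>0$ that violate (A3), we have shown that false maxima occur above $\beta^*$, but we have not determined the exact threshold.

## BIBLIOGRAPHY

Aguirregabiria, V., Mira, P. (2002), "Swapping the Nested Fixed Point Algorithm: A Class of Estimators for Discrete Markov Decision Models," *Econometrica*, 70, 1519–1543.

Daganzo, C., Kusnic, M. (1993), "Two Properties of the Nested Logit Model," *Transportation Science*, 27, 395–400.

Feng, Y., Khmelnitskaya, E., Nekipelov, D. (2020), "Global Concavity and Optimization in a Class of Dynamic Discrete Choice Models," *Proceedings of Machine Learning Research*, 119, 3082–3091.

Hotz, V. J., Miller, R. (1993), "Conditional Choice Probabilities and the Estimation of Dynamic Models," *Review of Economic Studies*, 60, 497–529.

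McFadden, D. (1973), "Conditional Logit Analysis of Qualitative Choice Behavior," in *Frontiers in Econometrics*, ed. by P. Zarembka, Academic Press.

McFadden, D. (1981), "Econometric Models of Probabilistic Choice," in *Structural Analysis of Discrete Data*, ed. by C. Manski and D. McFadden, M.I.T. Press.

Pratt, J. (1981), "Concavity of the Log Likelihood," *Journal of the American Statistical Association*, 76, 103–106.

Prékopa, A. (1973), "On Logarithmic Concave Measures and Functions," *Acta Scientiarum Mathematicarum*, 34, 335–343.

Rust, J. (1985), "Maximum Likelihood Estimation of Discrete Control Processes," SSRI Working Paper 8511, University of Wisconsin.

Rust, J. (1987), "Optimal Replacement of GMC Bus Engines: An Empirical Model of Harold Zurcher," *Econometrica*, 55, 999–1033.

Rust, J. (1988), "Maximum Likelihood Estimation of Discrete Control Processes," *SIAM Journal on Control and Optimization*, 26, 1006–1024.

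Schlaginhaufen, A., Kamgarpour, M. (2026), "Fast Rates for Inverse Reinforcement Learning," arXiv:2605.14599.

Zeng, S., Hong, M., Garcia, A. (2022), "Structural Estimation of Markov Decision Processes in High-Dimensional State Space with Finite-Time Guarantees," arXiv:2210.01282.

Ziebart, B. (2010), *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy*, Ph.D. thesis, Carnegie Mellon University.
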